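# An All-or-Nothing Recovery Threshold for Offline Imitation Learning in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation of a deterministic expert in a continuing task. The learner receives one demonstration of length $N$, together with $k$ transitions per state-action pair that carry neither rewards nor expert labels. Let $S$ and $A$ be the numbers of states and actions, and let $\tau$ be the expert's recovery time, which is at most twice its mixing time.

When $k\gtrsim\tau\log(SA\tau)$, an efficient algorithm that does not know $\tau$ returns a stationary policy with long-run loss $O(S\tau/N)$. Only the expert's own actions need to be covered. This rate is optimal up to a constant even when the dynamics are known, and it lowers the best previous demonstration complexity from $S t_{\rm mix}^3/\varepsilon^2$ to $S\tau/\varepsilon$. For a finite policy class $\Pi$, the factor $S$ becomes $\log|\Pi|$.

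Smaller amounts of transition data are nearly useless. For a wide range of $S$, if $k\le c\tau\log S$, then learning a stationary policy takes $A^{\Theta(\tau)}/\varepsilon$ demonstration steps, just as it does when $k=0$.

## 1 Introduction

A policy that copies demonstrations eventually meets a state the demonstrator never visited. It may then err, move further from the data, and never come back. In an episodic task the next reset limits the damage, and the cost is an extra factor of the horizon. In a continuing task, one such accident can determine the long-run reward.

The usual remedies are to query the expert along the learner's own trajectories, or to plan in an accurate model of the environment. Neither is available to an offline learner. Often, however, there is a log of transitions produced by other controllers. Such a log says nothing about what the expert wants, but it may show how to return to familiar states. We call it *recovery data*.

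Two questions arise. How long must a demonstration be in a continuing task? How much recovery data is needed to attain that rate? To our knowledge the first was unresolved even with known dynamics. For the second, existing guarantees require a log that grows with both the horizon and the desired accuracy.

### 1.1 Our contributions

We answer both questions. Let $N^\star(\varepsilon,k)$ be the demonstration length needed to learn a stationary policy with long-run loss $\varepsilon$. For $(\tau A)^6\le S\le A^{\tau/80}$, we prove

$$
N^\star(\varepsilon,k)=
\begin{cases}
\Theta(S\tau/\varepsilon), & k\ge C\tau\log S,\\[2pt]
A^{\Theta(\tau)}/\varepsilon, & k\le c\tau\log S,
\end{cases}
\tag{1}
$$

where $c,C$ are absolute constants. The first line is also the answer with known dynamics, and the second is also the answer with no recovery data. The threshold between them does not depend on $\varepsilon$. Our upper bounds hold without any restriction on $S$.

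We build on an idea that Zurek, Zamir and Chen [1] developed for offline reinforcement learning (RL). They show that a bounded amount of data outside a policy's stationary support can secure long-run performance. They exploit this data with a quantile-clipped confidence bound, which stays monotone although its penalty scales with the current span. We use their operator twice: to find states from which the learner is likely to keep copying the expert for a long time, and to plan a quick route to those states.

### 1.2 Related work

The closest result on average-reward imitation is due to Ciosek [2]. That method rewards demonstrated state-action pairs, much as SQIL [3] does, and then solves the resulting RL problem in the true environment. It needs $O(St_{\rm mix}^3/\varepsilon^2)$ demonstration steps at constant confidence. We improve the exponents of both $t_{\rm mix}$ and $\varepsilon$, and replace access to the environment by a bounded dataset.

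In episodic problems, compounding error and its interactive remedy were analyzed in [4, 5]. Rajaraman et al. determined the offline tabular rate and the benefit of known dynamics [6, 7]. They also showed that recoverability alone does not help a learner who sees only demonstrations [8]. Foster et al. [9] analyze behavior cloning with general policy classes, measuring data in complete trajectories, so the number of labeled steps still grows with the horizon. Chang et al. [10] supplement demonstrations with offline transitions under single-policy coverage. Their transition requirement is polynomial in the horizon and in $1/\varepsilon$.

In RL with known rewards, [1] obtains an inverse-square-root rate using $\widetilde O(T_{\rm hit}^2)$ samples per transient state, where $T_{\rm hit}$ is the policy hitting radius. Its transient lower bound lets the number of actions grow with the dataset, whereas ours holds with two actions. Optimal average-reward RL with a generative model needs order $\varepsilon^{-2}$ samples per pair [11]. The linear dependence of our threshold on $\tau$ is consistent with the generative-model bounds for stochastic shortest paths in [12].

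We also borrow leave-one-out analysis [13], the link between mixing and hitting large sets [14], and the use of convex position to build graphs with unique paths [15, 16].

## 2 Background and problem setup

### 2.1 Background

An MDP has finite state and action sets $\mathcal S,\mathcal A$, transition laws $P_{sa}$, and rewards $r(s,a)\in[0,1]$. A stationary policy $\pi$ induces a chain $P_\pi$ and a gain $\rho^\pi(s)$, its long-run average reward from $s$. If $P_\pi$ is unichain, the gain is constant and the stationary distribution $\mu^\pi$ is unique. For $B\subseteq\mathcal S$, write $\eta_B=\inf\{t\ge0:S_t\in B\}$.

The **recovery time** of a unichain policy is

$$
\tau(\pi)=\sup_{s\in\mathcal S,\ B\subseteq\mathcal S,\ m\ge1}\ \Big|\sum_{t=0}^{m-1}\big(P_\pi^t(s,B)-\mu^\pi(B)\big)\Big|.
$$

It bounds the total reward gained or lost by starting away from stationarity. Let $T_{\rm hit}(\pi)=\min_{s^\star}\max_s\mathbb E_s^\pi\eta_{\{s^\star\}}$ be the hitting radius of [1], and let $t_{\rm mix}(\pi)$ be the time to mix to total variation $1/4$. Lemma B.4 shows that

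$$\tau(\pi)\le2\min\{T_{\rm hit}(\pi),\,t_{\rm mix}(\pi)\}.$$

### 2.2 Offline imitation setting

The expert $\pi^E$ is deterministic and unichain, with stationary distribution $\mu$ and gain $\rho^E$. It need not be optimal. Throughout, $\tau$ is a positive integer with $\tau\ge\tau(\pi^E)$.

The learner knows neither $P$ nor $r$. It receives two independent datasets:

- A **demonstration**, consisting of the first $N$ state-action pairs of an expert trajectory from an arbitrary initial state.
- **Recovery data**, consisting of $n(s,a)$ independent draws from each $P_{sa}$. The counts are fixed in advance, and $n_{\max}=\max\{1,\max_{s,a}n(s,a)\}$.

The learner outputs a stationary, possibly randomized, policy $\widehat\pi$. Its loss is

$$\operatorname{gap}(\widehat\pi)=\max_s\big(\rho^E-\rho^{\widehat\pi}(s)\big).$$

Stationarity is what makes the problem offline. A policy with unlimited memory could go on learning the dynamics after deployment.

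## 3 Main results

### 3.1 Algorithm

We first describe the confidence bound of [1], reflected so that it bounds costs from above. Fix $\ell\ge1$ and set $\beta_{sa}=32\ell/n(s,a)$, which is infinite if $n(s,a)=0$. Split the recovery data into two halves, each with $\lfloor n(s,a)/2\rfloor$ samples per pair.

Let $p$ be the empirical law of $(s,a)$ in one half, and write $\beta=\beta_{sa}$. If $\beta>1$, put $U_{sa}(f)=\max f$ for $f\in\mathbb R^{\mathcal S}$. Otherwise, let $q$ be the smallest entry of $f$ with $p(f\le q)\ge\beta$, let $f^\uparrow=\max\{f,q\}$ entrywise, and put

$$
U_{sa}(f)=pf^\uparrow+\max\Big\{\sqrt{\beta\operatorname{Var}_p(f^\uparrow)},\ \beta\operatorname{span}(f^\uparrow)\Big\}.
$$

Here $\operatorname{span}(f)=\max f-\min f$.

**Lemma 3.1** (essentially from [1])**.** *If $f\le g$, then $U_{sa}(f)\le U_{sa}(g)$. Also, $U_{sa}(\lambda f)=\lambda U_{sa}(f)$ for $\lambda>0$.*

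Now fix an integer $L\ge1$ and nonempty sets $\mathcal A(s)$ of allowed actions. For $F\subseteq\mathcal S$, $z\in\{0,L\}$ and an integer $c$, define

$$
(\mathcal TV)(s)=
\begin{cases}
\Big[c+\min_{a\in\mathcal A(s)}\lceil U_{sa}(V)\rceil\Big]_0^L,&s\in F,\\
z,&s\notin F,
\end{cases}
$$

where $[x]_0^L=\min\{L,\max\{0,x\}\}$. The procedure $\mathrm{Solve}(F,z,c)$ iterates $\mathcal T$ from zero until the vector stops changing. The iterates are nondecreasing and lie in $\{0,\ldots,L\}^{\mathcal S}$, so they change at most $SL$ times.

> **Subroutine $\mathrm{Recover}(K,\mathcal A(\cdot),L)$.** The set $\mathcal A(s)$ must be a singleton for each $s\in K$.
>
> 1. Using the first half of the data, compute $Z=\mathrm{Solve}(K,L,-2)$. Define the *core* $G=\{s:Z(s)\le L/16\}$.
> 2. Using the second half, compute $V=\mathrm{Solve}(G^c,0,1)$.
> 3. Return $V$ and a policy $\pi(s)\in\arg\min_{a\in\mathcal A(s)}U_{sa}(V)$, using the second half.

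The vector $Z$ bounds the risk of leaving $K$ soon. The vector $V$ bounds the time needed to reach the core.

> **Algorithm 1: Copy and Recover.** The inputs are the two datasets and $\delta\in(0,1)$.
>
> 1. Let $K$ be the set of demonstrated states. Allow only the demonstrated action on $K$, and all actions elsewhere.
> 2. Let $k_0$ be the smallest count $n(s,a)$ among demonstrated pairs. Set
> $$\ell=\log\frac{64SAn_{\max}^2}{\delta},\qquad d=S+\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad L=\max\Big\{1,\Big\lfloor\frac{\min\{k_0/\ell,\ N/d\}}{640}\Big\rfloor\Big\}.$$
> 3. Return the policy $\widehat\pi$ produced by $\mathrm{Recover}(K,\mathcal A(\cdot),L)$.

### 3.2 Main theorem

Let $C_1=2^{22}$. We have not optimized constants.

**Theorem 3.2.** *Suppose $n(s,\pi^E(s))\ge C_1\tau\ell$ for every $s$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all reward functions and all states $s$,*

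$$
|\rho^E-\rho^{\widehat\pi}(s)|\le\frac{C_1\tau d}{N}=O\Big(\frac{\tau(S+\log(1/\delta))}{N}\Big).
$$

*If $\widehat\pi$ starts from $\mu$, its expected reward at every time step is within the same distance of $\rho^E$.*

In particular, the loss over $H$ steps from a stationary start is $O(H\tau d/N)$ for all $H$ at once. The coverage condition concerns one action per state, and the learner is not told which action this is at unseen states. The algorithm runs in polynomial time and does not use $\tau$.

A policy class can reduce the demonstration cost further. Suppose $\pi^E$ belongs to a known finite class $\Pi$ of deterministic policies, and the learner knows a number $k\le\min_s n(s,\pi^E(s))$. Set

$$
\ell=\log\frac{128|\Pi|SAn_{\max}^2}{\delta},\qquad d=\Big\lceil\log_2\frac{2|\Pi|}{\delta}\Big\rceil,
$$

and define $L$ as before with $k_0=k$. For each pair $\pi,\pi'\in\Pi$ consistent with the demonstration, run Recover with $K=\{s:\pi(s)=\pi'(s)\}$ and $\mathcal A(s)=\{\pi(s)\}$. Call the resulting vector $V_{\pi,\pi'}$. Output a consistent $\pi$ that minimizes $\max_{\pi'}\|V_{\pi,\pi'}\|_\infty$.

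**Theorem 3.3.** *If $k\ge C_1\tau\ell$, this procedure satisfies the conclusions of Theorem 3.2 with the new value of $d$. In particular, its gap is $O(\tau\log(2|\Pi|/\delta)/N)$.*

### 3.3 Lower bounds

Our first lower bound shows what happens when the recovery data falls short.

**Theorem 3.4.** *Let $\tau\ge40$, $A\ge2$, $N\ge S\ge(\tau A)^6$, and $k\le\tau\log S/320$. Give the learner $k$ recovery samples from every state-action pair. For every learner, there is an instance with $\tau(\pi^E)\le\tau$ on which, with probability at least $0.8$,*

$$
\operatorname{gap}(\widehat\pi)\ge\frac16\min\Big\{1,\frac{S^{1/4}A^{\tau/40}}{N}\Big\}.
$$

*This holds even if the reward is known.*

The second shows that no amount of recovery data improves the rate in Theorem 3.2.

**Theorem 3.5.** *Let $S,\tau\ge4$, $A\ge2$ and $N\ge1$. For every learner, even one that knows $P$, there is an instance with $\tau(\pi^E)\le\tau$ on which, with probability at least $0.45$,*

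$$
\operatorname{gap}(\widehat\pi)\ge\frac1{4800}\min\Big\{1,\frac{S\tau}{N}\Big\}.
$$

The experts in Theorem 3.5 form a class with $\log|\Pi|=\Theta(S)$, so the rate in Theorem 3.3 is also tight. The exponential order in Theorem 3.4 is attained with no recovery data at all.

**Proposition 3.6.** *Copy the expert at demonstrated states and act uniformly elsewhere. With probability at least $1-\delta$, this policy has gap at most $108A^{4\tau}\tau d/N$, with $d$ as in Algorithm 1.*

Formally, let $N^\star(\varepsilon,k)$ be the least $N$ for which some learner achieves gap at most $\varepsilon$ with probability at least $2/3$ on every instance with $\tau(\pi^E)\le\tau$ and $n(s,a)\equiv k$.

**Corollary 3.7.** *If $A\ge2$, $(\tau A)^6\le S\le A^{\tau/80}$ and $\varepsilon<1/4800$, then (1) holds.*

## 4 Proof sketches

### 4.1 Main theorem

An expert started from $\mu$ leaves the demonstrated set $K$ within $O(\tau)$ steps with probability $O(S\tau/N)$. It therefore suffices to extend the demonstrated actions to a policy that forgets its initial state in $O(\tau)$ steps.

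Returning to $K$ is not enough for this, because the learner might return at a state that immediately sends it out again. We aim for the core instead. From the core, the learner usually copies the expert long enough to inherit its mixing. The core has stationary mass at least $1/2$, so the expert reaches it in $O(\tau)$ expected steps from anywhere.

It remains to show that the pessimistic planner finds an equally quick route. By monotonicity, we only need one small vector $W$ with $\mathcal TW\le W$. A multiple of the expert's hitting time is the natural choice, but it incurs an error of order $\tau\sqrt{\ell/k}$ per step and so requires $k\gtrsim\tau^2\ell$. We use a strictly concave function of the hitting time. Its curvature absorbs the variance penalty and leaves an error of order $\tau\ell/k$.

### 4.2 Recovery lower bound

The hard instance contains many rarely entered mazes. Each maze has a hidden entrance and a hidden exit. The only route between them repeats one action $D=\Theta(\tau)$ times. Candidate routes for all $A$ actions cross at every interior state, and a stationary policy cannot remember which route it is following. It therefore completes a constant fraction of the routes with probability only $A^{-\Omega(D)}$.

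The entrance and exit show up in the data only through transitions of probability $1/D$. Both are missed with probability $e^{-O(k/D)}$. Hence some mazes remain hidden until $k$ reaches order $D\log S$.

## 5 Conclusion

An amount of unlabeled data that does not depend on the accuracy or the horizon removes compounding error from offline imitation and gives the optimal demonstration complexity. In the range of Corollary 3.7, reducing that amount by a constant factor makes the problem exponentially harder.

Our results assume a deterministic expert and tabular recovery data, and the procedure for general classes enumerates pairs of policies. We leave open stochastic experts, outputs with bounded memory, and the location of the threshold outside the stated range of $S$.

## A Additional notation and guide to appendices

Appendix B proves the upper bounds. Appendices C and D prove the lower bounds, and Appendix E proves Corollary 3.7.

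For $K\subseteq\mathcal S$ and an integer $m\ge1$, define

$$e_m(K)=\mathbb P_\mu^{\pi^E}(\eta_{K^c}<m).$$

We use two inequalities from [17, Theorems 3 and 4]. Let $p$ be the empirical law of $n\ge2$ independent draws from $P$, and let $f$ be a fixed vector with span at most $R$. Then

$$
pf-Pf\le\sqrt{\frac{2\ell\operatorname{Var}_P(f)}{n}}+\frac{R\ell}{3n}
\tag{2}
$$

fails with probability at most $e^{-\ell}$, and

$$
Pf-pf\le\sqrt{\frac{2\ell\operatorname{Var}_p(f)}{n-1}}+\frac{7R\ell}{3(n-1)}
\tag{3}
$$

fails with probability at most $2e^{-\ell}$.

We apply these with $n=\lfloor n(s,a)/2\rfloor$. If $\beta_{sa}\le1$, then $n(s,a)\ge32$, so $n-1\ge n(s,a)/4$ and $\ell/(n-1)\le\beta_{sa}/8$.

## B Proof of main theorem

### B.1 Well-definedness

*Proof of Lemma 3.1.* Homogeneity is immediate, as is the case $\beta>1$. For $\beta\le1$, write $U_{sa}=\max\{U_1,U_2\}$, where

$$U_1=pf^\uparrow+\beta(\max f-q),\qquad U_2=pf^\uparrow+\sqrt{\beta\operatorname{Var}_p(f^\uparrow)}.$$

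The quantile $q$ is 1-Lipschitz in $\|f\|_\infty$, so $U_{sa}$ is Lipschitz. It suffices to show that its gradient is nonnegative almost everywhere.

Consider a point of differentiability at which $f$ has distinct entries. Near this point, $q=f(s_0)$ for a fixed state $s_0$, and $f^\uparrow$ is a linear function of $f$ with nonnegative coefficients. The function $U_1$ is also linear there. Its coefficient on $f(s_0)$ is at least $p(f\le q)-\beta\ge0$, and its other coefficients are nonnegative.

If $U_2\le U_1$ at the point, then the point minimizes $U_{sa}-U_1$, so $\nabla U_{sa}=\nabla U_1\ge0$. Otherwise $U_{sa}=U_2$ nearby, and $\sqrt{\operatorname{Var}_p(f^\uparrow)}>\sqrt\beta\operatorname{span}(f^\uparrow)$. Hence

$$
\frac{\partial U_2}{\partial f^\uparrow(x)}
=p(x)\Big(1+\sqrt\beta\,\frac{f^\uparrow(x)-pf^\uparrow}{\sqrt{\operatorname{Var}_p(f^\uparrow)}}\Big)\ge0,
$$

and the chain rule finishes the proof. ∎

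**Lemma B.1.** *Let $V$ be the output of Solve. If $W\ge0$ is a real vector with $\mathcal TW\le W$, then $V\le W$.*

*Proof.* The map $\mathcal T$ is monotone. By induction, all its iterates from zero are at most $W$. ∎

### B.2 Pessimism

**Lemma B.2.** *Fix the arguments of Solve independently of the data it uses. With probability at least $1-2SA(L+1)^2e^{-\ell}$, its output satisfies $P_{sa}V\le U_{sa}(V)$ for all $s\in F$ and all $a$.*

*Proof.* Fix $s\in F$. For $u\in\{0,\ldots,L\}$, let $\mathcal T^{s,u}$ be $\mathcal T$ with its $s$-coordinate replaced by the constant $u$. Let $V^{s,u}$ be the limit of its iterates from zero. This vector is independent of the samples taken at $s$, and Lemma B.1 also applies to $\mathcal T^{s,u}$.

We claim that $V=V^{s,u}$ when $u=V(s)$. For this $u$, the vector $V$ is a fixed point of $\mathcal T^{s,u}$, so $V^{s,u}\le V$. Monotonicity then gives

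$$(\mathcal TV^{s,u})(s)\le(\mathcal TV)(s)=u=V^{s,u}(s).$$

At every other coordinate, $\mathcal TV^{s,u}$ equals $V^{s,u}$. Lemma B.1 gives $V\le V^{s,u}$, which proves the claim.

Pairs with $\beta_{sa}>1$ need no argument. For the others, apply (3) to each vector $g=\max\{V^{s,u},q\}$ with $u,q\in\{0,\ldots,L\}$. By a union bound, with the stated probability all of them satisfy

$$
P_{sa}g\le pg+\tfrac12\sqrt{\beta_{sa}\operatorname{Var}_p(g)}+\tfrac12\beta_{sa}\operatorname{span}(g).
$$

By the claim, $V^\uparrow$ is one of these vectors. Therefore $P_{sa}V\le P_{sa}V^\uparrow\le U_{sa}(V)$. ∎

### B.3 Absorbing the variance penalty

Let $\phi(x)=(4x-x^2)/3$ on $[0,1]$. Then $\phi(0)=0$, $\phi(1)=1$, and $2/3\le\phi'\le4/3$.

**Lemma B.3.** *Fix $u:\mathcal S\to[0,1]$ and a pair with $\beta=\beta_{sa}\le1$. With probability at least $1-2e^{-\ell}$,*

$$U_{sa}(\phi\circ u)\le\phi(P_{sa}u)+9\beta.$$

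*Proof.* Write $P=P_{sa}$, $w=\phi\circ u$ and $v=\operatorname{Var}_P(w)$. Apply (2) to $w$, and to $(w-Pw)^2$, whose variance is at most $v$. This gives

$$
pw\le Pw+\tfrac12\sqrt{\beta v}+\tfrac\beta{24},\qquad
\operatorname{Var}_p(w)\le v+\tfrac12\sqrt{\beta v}+\tfrac\beta{24}\le\big(\sqrt v+\tfrac14\sqrt\beta\big)^2.
$$

Clipping changes $w$ on a set of $p$-mass less than $\beta$, so $pw^\uparrow\le pw+\beta$. It applies a 1-Lipschitz map to the entries, so it increases neither the variance nor the span. Bounding the maximum in $U_{sa}$ by a sum yields

$$U_{sa}(w)\le Pw+2\sqrt{\beta v}+3\beta.$$

Let $\sigma^2=\operatorname{Var}_P(u)$. Then $Pw=\phi(Pu)-\sigma^2/3$ and $\sqrt v\le4\sigma/3$. Consequently,

$$2\sqrt{\beta v}\le\tfrac83\sigma\sqrt\beta\le\tfrac13\sigma^2+\tfrac{16}3\beta.$$

The terms in $\sigma^2$ cancel, and $16/3+3\le9$. ∎

### B.4 Recovery time lemmas

**Lemma B.4.** *For unichain $\pi$, we have $\tau(\pi)\le2\min\{T_{\rm hit}(\pi),t_{\rm mix}(\pi)\}$.*

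*Proof.* Let $F(s)$ be the expected number of visits to $B$ during $[0,m)$, starting from $s$. Let $s^\star$ attain the hitting radius, and let $\eta=\eta_{\{s^\star\}}$. The visit counts during $[0,m)$ and $[\eta,\eta+m)$ differ by at most $\eta$. The strong Markov property therefore gives $|F(s)-F(s^\star)|\le T_{\rm hit}$. Since $\mu^\pi F=m\mu^\pi(B)$, the first bound follows.

After $jt_{\rm mix}$ steps, the total variation distance from stationarity is at most $2^{-j}$. Summing over time gives the second bound. ∎

**Lemma B.5.** *If $e_m(K)>0$, then for every $s$,*

$$e_m(K)\,\mathbb E_s^{\pi^E}\eta_{K^c}\le m-1+2\tau.$$

*In particular, $\mathbb E_s^{\pi^E}\eta_G\le2\tau/\mu(G)$ whenever $\mu(G)>0$.*

*Proof.* All probabilities refer to the expert. Put $\eta=\eta_{K^c}$ and $f(x)=\mathbb P_x(\eta<m)$, so that $\mu f=e_m(K)$.

Let $h$ be the bias function for the reward $f$, that is, the Cesàro limit in $j$ of $\sum_{t<j}(P_{\pi^E}^tf-\mu f)$. It satisfies $h=f-\mu f+P_{\pi^E}h$. Since $f$ is a convex combination of indicator functions, $\|h\|_\infty\le\tau$. Optional stopping gives

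$$
\mathbb E_s\sum_{t<\eta\wedge j}\big(f(S_t)-\mu f\big)=h(s)-\mathbb E_sh(S_{\eta\wedge j})\ge-2\tau.
$$

By the Markov property,

$$\mathbb E_s\sum_{t<\eta}f(S_t)=\sum_{t\ge0}\mathbb P_s(t<\eta<t+m)\le m-1.$$

Combine the two displays and let $j\to\infty$. For the last statement, take $m=1$ and $K=G^c$. ∎

**Lemma B.6.** *Let $\mathcal K$ be a fixed family of subsets of $\mathcal S$, and let $d\ge\log_2(2|\mathcal K|/\delta)$ be an integer. With probability at least $1-\delta/2$, every $K\in\mathcal K$ that contains all demonstrated states satisfies*

$$e_m(K)\le\frac{3d(m+2\tau)}N\quad\text{for all }m\ge1.\tag{4}$$

*Proof.* For nonempty $K$, let $t(K)=\max_s\mathbb E_s^{\pi^E}\eta_{K^c}\ge1$. Suppose $t(K)\le N/(3d)$. Then the demonstration contains $d$ disjoint blocks of length $\lceil2t(K)\rceil\le3t(K)$. By Markov's inequality, each block stays in $K$ with conditional probability at most $1/2$. So the demonstration stays in $K$ with probability at most $2^{-d}$.

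By a union bound, with probability at least $1-\delta/2$, every $K\in\mathcal K$ containing the demonstration has $t(K)>N/(3d)$. Lemma B.5 then gives (4). ∎

The next lemma is a standard perturbation argument.

**Lemma B.7.** *Suppose $\pi$ agrees with $\pi^E$ on $K$. Let $\overline Q=\frac1m\sum_{t<m}P_\pi^t$, and suppose any two rows of $\overline Q$ are within total variation $1-\kappa$, where $\kappa\in(0,1]$. Then, for every reward function, $|\rho^\pi-\rho^E|\le3e_m(K)/\kappa$. Starting from $\mu$, the expected reward of $\pi$ at each time step obeys the same bound.*

*Proof.* The kernel $\overline Q$ contracts total variation by the factor $1-\kappa$. Every stationary distribution of $P_\pi$ is stationary for $\overline Q$, so $P_\pi$ has exactly one, say $\nu$.

Start both policies from $\mu$ and couple them until they leave $K$. This shows that $\mathrm{TV}(\mu\overline Q,\mu)\le e_m(K)$. Hence

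$$\mathrm{TV}(\nu,\mu)\le(1-\kappa)\mathrm{TV}(\nu,\mu)+e_m(K),$$

and so $\mathrm{TV}(\nu,\mu)\le e_m(K)/\kappa$.

The two policies earn the same rewards on $K$, and $\mu(K^c)\le e_m(K)$. Their gains thus differ by at most $(1+1/\kappa)e_m(K)$. Finally, $\mathrm{TV}(\mu P_\pi^t,\nu)\le\mathrm{TV}(\mu,\nu)$ for every $t$, which gives the bound at each time step. ∎

### B.5 Analysis of the subroutine

**Lemma B.8.** *Fix the arguments of Recover independently of the recovery data, with $L\le n_{\max}$. With probability at least $1-32SAn_{\max}^2e^{-\ell}$, its core $G$ and output $(V,\pi)$ satisfy the following.*

1. *For $s\in G$ and $m\le L/32$, we have $\mathbb P_s^\pi(\eta_{K^c}<m)\le1/8$.*
2. *If $\|V\|_\infty<L$, then $\mathbb E_s^\pi\eta_G\le\|V\|_\infty$ for all $s$.*
3. *Suppose the expert's actions are allowed, $K$ satisfies (4), and $\tau\le L\le N/(640d)$. Suppose also that $n(s,\pi^E(s))$ is at least $640\ell L$ on $K$ and at least $5184\ell\tau$ everywhere. Then $\|V\|_\infty\le18\tau$.*

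*Proof.* We apply Lemma B.2 to both calls of Solve, and Lemma B.3 at most $2S$ times. For the second call we condition on the first half of the data, which fixes $G$. The total failure probability is at most

$$\big(4SA(L+1)^2+4S\big)e^{-\ell}\le32SAn_{\max}^2e^{-\ell}.$$

**Part 1.** On $K$, the policy $\pi$ takes the only allowed action. Lemma B.2 and the bound $P_\pi Z\le L$ give $Z\ge P_\pi Z-2$ on $K$. Also, $Z\ge0$ everywhere and $Z=L$ outside $K$. Stopping at $\eta_{K^c}\wedge m$ gives

$$L\,\mathbb P_s^\pi(\eta_{K^c}<m)\le Z(s)+2m\le L/8.$$

**Part 2.** The cap at $L$ is inactive, so $V\ge1+P_\pi V$ outside $G$. Since $V\ge0$, optional stopping gives $\mathbb E_s^\pi\eta_G\le V(s)$.

**Part 3.** We first show that $\mu(G)\ge1/2$. Let $\gamma=1-1/(3L)$, and define

$$u(s)=\mathbb E_s^{\pi^E}\gamma^{\eta_{K^c}},\qquad W=L\,\phi\circ u.$$

Outside $K$, we have $W=L$. On $K$, we have $u=\gamma P_{\pi^E}u$, so $0\le P_{\pi^E}u-u\le1/(3L)$. Moreover, $\beta_{s,\pi^E(s)}\le1/(20L)$ on $K$. Lemma B.3 and homogeneity give

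$$U_{s,\pi^E(s)}(W)\le W(s)+\tfrac49+\tfrac9{20}\le W(s)+1.$$

Rounding adds at most one, and $c=-2$ in the first call. Thus $\mathcal TW\le W$, and Lemma B.1 gives $Z\le W\le\frac43Lu$. It follows that $G\supseteq\{u\le3/64\}$.

Let $\zeta\ge1$ be an independent geometric variable with $\mathbb P(\zeta>j)=\gamma^j$, so that $\mathbb E\zeta=3L$. By (4),

$$\mu u=\mathbb E\,e_\zeta(K)\le\frac{3d(3L+2\tau)}N\le\frac{15dL}N\le\frac3{128}.$$

Markov's inequality now gives $\mu(G)\ge1/2$.

Next let $h(s)=\mathbb E_s^{\pi^E}\eta_G$. By Lemma B.5, $h\le4\tau$. Put $W'=18\tau\,\phi\circ(h/(4\tau))$, which vanishes on $G$. Outside $G$, we have $P_{\pi^E}h=h-1$ and $\beta_{s,\pi^E(s)}\le1/(162\tau)$. Since $\phi'\ge2/3$, Lemma B.3 gives

$$U_{s,\pi^E(s)}(W')\le W'(s)-3+162\tau\beta_{s,\pi^E(s)}\le W'(s)-2.$$

Here $c=1$, so again $\mathcal TW'\le W'$. Lemma B.1 gives $V\le W'\le18\tau$. ∎

### B.6 Completing the proofs

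*Proof of Theorem 3.2.* The claim is trivial if $N<C_1\tau d$, so assume otherwise. Since $k_0\ge C_1\tau\ell$,

$$4864\tau\le L\le\frac{\min\{k_0/\ell,\ N/d\}}{640}.$$

Apply Lemma B.6 to the family of all subsets of $\mathcal S$. Then condition on the demonstration and apply Lemma B.8. With probability at least $1-\delta$, the set $K$ satisfies (4) and all three conclusions of Lemma B.8 hold. In particular, $\|V\|_\infty\le18\tau<L$.

Set $m=152\tau\le L/32$. Fix an initial state and a set $B$. We compare four expected visit counts to $B$:

- The learner's count during $[0,m)$ is within $18\tau$ of its count during $[\eta_G,\eta_G+m)$, by part 2.
- The latter is within $m/8$ of the count of an expert run for $m$ steps from $S_{\eta_G}$. This follows from part 1 by coupling the two policies until they leave $K$.
- That expert count is within $\tau$ of the stationary count $m\mu(B)$.

The errors sum to $19\tau+m/8=m/4$. So every row of $\overline Q$ is within total variation $1/4$ of $\mu$, and Lemma B.7 applies with $\kappa=1/2$. By (4), the resulting bound is

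$$6e_m(K)\le2772\,\tau d/N\le C_1\tau d/N.\qquad∎$$

*Proof of Theorem 3.3.* Again assume $N\ge C_1\tau d$, so that $L\ge4864\tau$. Let $K_\pi=\{s:\pi(s)=\pi^E(s)\}$. Apply Lemma B.6 to $\{K_\pi:\pi\in\Pi\}$, and Lemma B.8 to the at most $2|\Pi|$ ordered pairs that contain $\pi^E$. All these events hold with probability at least $1-\delta$.

For every consistent $\pi'$, the set $K_{\pi'}$ satisfies (4). Part 3 of Lemma B.8 gives $\|V_{\pi^E,\pi'}\|_\infty\le18\tau$. The expert is itself consistent, so the selected policy has $\|V_{\widehat\pi,\pi^E}\|_\infty\le18\tau$. Now use parts 1 and 2 for the pair $(\widehat\pi,\pi^E)$, and repeat the preceding count comparison with $K=K_{\widehat\pi}$. ∎

*Proof of Proposition 3.6.* The policy's transition matrix is entrywise at least $P_{\pi^E}/A$. Take $m=4\tau$. Each row of $\frac1m\sum_{t<m}P_{\pi^E}^t$ is within total variation $1/4$ of $\mu$, so any two rows share mass at least $1/2$. Any two rows of $\overline Q$ therefore share mass at least $\kappa=A^{-4\tau}/2$. Lemmas B.6 and B.7 bound the gap by $6A^{4\tau}\cdot18\tau d/N$. ∎

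## C Proof of Theorem 3.4

**Step 1: MDP construction.** Let $D=\lfloor\tau/10\rfloor$, so $D\ge\max\{4,\tau/20\}$. Number the actions $0,\ldots,A-1$. Put $\Gamma=\mathbb Z_{DA}\times\mathbb Z_{DA^2}$ and $v_a=(a,a^2)\in\Gamma$.

A maze consists of a gate and the states $(t,z)$ with $0\le t\le D$ and $z\in\Gamma$. It has a parameter $(x,a^\star)\in\Gamma\times\mathcal A$, and its exit is $(D,x+Dv_{a^\star})$. Its transitions are as follows.

| State | Action | Next state |
|---|---|---|
| gate | $0$ | $(0,x)$ with probability $1/D$, otherwise unchanged |
| gate | $a\ne0$ | unchanged |
| $(t,z)$ with $t<D$ | $a$ | $(t+1,z+v_a)$ |
| exit | $0$ | home with probability $1/D$, otherwise unchanged |
| any other $(D,z)$ | $0$ | unchanged |
| any $(D,z)$ | $a\ne0$ | gate |

A maze has $g=1+(D+1)D^2A^3\le2(DA)^3\le\sqrt S/500$ states. We use $M=\lfloor(S-1)/g\rfloor\ge400\sqrt S$ mazes and one home state. Any leftover states move directly to home.

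From home, every action moves to each gate with probability $p=1/(20N)$, and otherwise stays at home. The reward is one at home and zero elsewhere. The demonstration starts at home. We draw the maze parameters independently and uniformly.

The expert plays $a^\star$ in layers $t<D$, plays action $1$ at terminal states other than the exit, and plays action $0$ everywhere else. Its expected time to reach home is $3D$ from a gate, and at most $4D+1$ from any state. Lemma B.4 gives $\tau(\pi^E)\le10D\le\tau$.

**Step 2: stationary policies are slow.** Suppose the actions $a_0,\ldots,a_{D-1}$ lead from $(0,x)$ to the exit. The relevant sums are smaller than the moduli, so the equations

$$\sum_ta_t=Da^\star,\qquad\sum_ta_t^2=D(a^\star)^2$$

hold over the integers. They imply $\sum_t(a_t-a^\star)^2=0$. Thus a stationary policy $\pi$ reaches the exit on a given pass with probability

$$\sigma=\prod_{t<D}\pi\big(a^\star\mid(t,x+tv_{a^\star})\big).$$

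For a uniform parameter, $x+tv_{a^\star}$ is independent of $a^\star$. Each factor therefore has mean $1/A$, and the AM–GM inequality gives $\mathbb E\sigma^{1/D}\le1/A$.

Call the maze *slow* if $\sigma\le A^{-D/2}$. By Markov's inequality, for any fixed $\pi$ the maze is slow with probability at least $1-A^{-1/2}\ge1/4$.

**Step 3: many mazes remain hidden.** The expected number of maze entries during the demonstration is at most $NMp=M/20$. So with probability at least $0.9$, at least $M/2$ mazes are unvisited.

Call an unvisited maze *hidden* if all recovery samples of action $0$ at its gate and terminal states are self-loops. Whatever the parameters are, each unvisited maze is hidden independently with probability

$$\theta=(1-1/D)^{2k}\ge e^{-4k/D}\ge S^{-1/4}.$$

The likelihood of the two datasets does not depend on the parameters of the hidden mazes. Conditional on the data and on $\widehat\pi$, these parameters are therefore still independent and uniform.

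By Step 2, given at least $M/2$ unvisited mazes, the number of slow mazes stochastically dominates $\mathrm{Bin}(\lceil M/2\rceil,\theta/4)$. This variable has mean at least $50S^{1/4}$. By Chebyshev's inequality, it is at least half its mean with probability at least $0.92$. Overall, with probability at least $0.8$, there are at least $20S^{1/4}$ slow mazes.

**Step 4: loss in gain.** Let $T_j$ be the expected time for $\widehat\pi$ to reach home from gate $j$. By the renewal-reward theorem,

$$\rho^{\widehat\pi}(\mathrm{home})=\frac1{1+p\sum_jT_j},\qquad\rho^E=\frac1{1+b},\qquad b=3pMD.$$

The first expression is zero if some $T_j$ is infinite. Since $MD\le S\le N$, we have $b\le1$.

Every $T_j$ is at least $3D$. Indeed, a policy that returns almost surely spends at least $D$ expected steps at the gate, $D$ in the layers $t<D$, and $D$ at the exit. In a slow maze, $T_j\ge D/\sigma\ge DA^{D/2}$. Since $D\ge4$, this gives $T_j-3D\ge A^{D/2}$.

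Put $y=S^{1/4}A^{\tau/40}/N$. On the event of Step 3, we have $p\sum_jT_j\ge b+y$, and so

$$\operatorname{gap}(\widehat\pi)\ge\frac1{1+b}-\frac1{1+b+y}\ge\frac y{2(2+y)}\ge\frac{\min\{1,y\}}6.$$

This holds with probability at least $0.8$ on average over the parameters, and hence for some fixed choice of them. ∎

## D Proof of Theorem 3.5

The construction adapts the rare-state argument of [6].

**Step 1: MDP construction.** Set $M=\lfloor(S-1)/3\rfloor\ge S/6$, $D=\lfloor\tau/2\rfloor-1\ge\tau/5$, and $p=1/(20\max\{N,MD\})$.

From home, every action moves to each of $M$ decision states with probability $p$, and otherwise stays at home. At decision state $j$, action $0$ leads to a state $(j,0)$, and all other actions lead to a state $(j,1)$. Under every action, these two states return home with probability $1/D$ and otherwise stay in place. Leftover states move directly to home. The demonstration starts at home.

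Draw independent fair bits $b_1,\ldots,b_M$. The expert plays $b_j$ at decision state $j$ and action $0$ elsewhere. The reward is one at the states $(j,b_j)$ and zero elsewhere. The transition kernel does not depend on the bits. Lemma B.4 gives $\tau(\pi^E)\le2(D+1)\le\tau$.

**Step 2: loss from unseen decisions.** Every policy has mean return time $1+Mp(D+1)\le2$ to home. Let $w_j$ be the probability that $\widehat\pi$ takes the unrewarded branch at $j$. The renewal-reward theorem gives

$$\operatorname{gap}(\widehat\pi)\ge\frac{pD}2\sum_jw_j.$$

The demonstration visits at most $NMp\le M/20$ decision states in expectation. So with probability at least $0.9$, at least $M/2$ of them are unseen.

Conditional on the data and on $\widehat\pi$, the unseen bits are independent and fair. Flipping all of them replaces each corresponding $w_j$ by $1-w_j$. Hence $\sum_jw_j\ge M/4$ with conditional probability at least $1/2$.

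With probability at least $0.45$, therefore,

$$\operatorname{gap}(\widehat\pi)\ge\frac{pMD}8=\frac1{160}\min\Big\{1,\frac{MD}N\Big\}\ge\frac1{4800}\min\Big\{1,\frac{S\tau}N\Big\}.$$

Some fixed choice of the bits attains this probability. ∎

## E Proof of Corollary 3.7

The assumptions imply $\tau\ge40$ and $\tau,A\le S$. Take $\delta=1/3$.

With uniform counts, the condition of Theorem 3.2 is $k\ge C_1\tau\log(192SAk^2)$. This holds for all $k\ge C\tau\log S$ when $C$ is a sufficiently large absolute constant. Theorems 3.2 and 3.5 then give the first line of (1).

Now let $k\le\tau\log S/320$. Since $\varepsilon<1/4800$, Theorem 3.5 rules out $N<S$. For $N\ge S$, Theorem 3.4 forces $N\ge A^{\tau/40}/(6\varepsilon)$. Proposition 3.6 gives $N^\star=O(S\tau A^{4\tau}/\varepsilon)$, which is $A^{O(\tau)}/\varepsilon$ because $S\le A^{\tau/80}$. ∎
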